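# THE WEIGHT TABLES OF THE OPTIMAL DIVERSITY MANAGEMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal Diversity Management Problem is usually solved through a table whose columns list, for each connected component, the minimum weight of a spanning star forest with 1, 2, 3, … stars. We ask which columns can occur. For components with more vertices than the table has rows, we give a complete answer by explicit linear inequalities. Their non-strict form describes the sequences of optimal values of monotone submodular maximization under a cardinality bound. From this we obtain the exact integrality gaps of the program that combines the columns. Finally, for configurations with distinct costs, we show that a column is convex for all demands and all set-up costs if and only if a four-vertex obstruction is absent. In that case the problem is solvable in polynomial time.

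**keywords:** p-median; star covering; submodular function; convexity

## 1. Introduction

The *Optimal Diversity Management Problem* (ODMP) [7] asks for $p$ configurations of options that replace all demanded configurations at least extra cost. Agra, Cardoso, Cerdeira, Miranda and Rocha [3] model it as a minimum weight spanning star forest problem. Their digraphs are disconnected, so they tabulate the weights of each component for every number of stars and then select one entry in each column. The same decomposition is used in [4, 5], and the selection is a shortest path problem [9].

The table is an input to the selection step, but it is not an arbitrary one. The example in [3, Table 1] has four columns, three of them not convex. We shall see that one of these three is the column of an instance and the other two are not. To our knowledge, it has not been asked which columns occur. This paper has three contributions.

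i) We describe all columns of a given length, for components with more vertices than that length (Theorem 3.3). For rational columns, unit costs and unit demands suffice up to a scale factor. We also find the facets of the corresponding cone.

ii) We find the largest error made by treating a table of optimal weights as convex. With $t$ components and $m=p-t\ge1$, the integrality gap of the selection program is exactly $\lfloor (m+1)^2/4\rfloor/m$. Measured in savings, its supremum over all $m$ is $(5\sqrt5-9)/2\approx1.09$ (Theorem 4.1).

iii) We show that excluding one obstruction, a *claw*, makes the column convex and the problem polynomially solvable. If configurations have distinct costs and set-up costs are allowed, the condition is also necessary for convexity under all demands and set-up costs (Theorems 5.1 and 5.4).

The inequalities in i) come from the usual greedy analysis of Nemhauser, Wolsey and Fisher [16]. What is new is that there are no others. The construction uses independent partitions, as in Feige [13], and the pipage argument of Ageev and Sviridenko [1]. Rubinstein and Zhao [17] prescribe optimal values at several budgets, but along a concave curve. Combining the two solutions adjacent to a budget, as in ii), is the idea behind the constants $4/3$ in [14] and $8/9$ in [10], which measure different gaps.

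The closest work to iii) is by Baïou, Barahona and Correa [6]. They characterize the digraphs for which fixing the number of facilities creates no fractional vertex of the location polytope, a property that gives convexity for arbitrary arc costs. With arbitrary arc costs even a long chain has non-convex columns, whereas in the ODMP chains are convex by the Monge property [2]. Our condition takes the given costs into account, and it covers both chains and matching problems. It is an analogue of the results on stable sets in claw-free graphs [8, 15].

Section 2 fixes the notation. Section 3 describes the columns, Section 4 treats their combination, and Section 5 deals with convexity. Section 6 lists the questions that remain.

## 2. Problem description

A *component* consists of a finite set $N$ of options with positive costs and a family $V$ of subsets of $N$, the *configurations*. As in [3], the full configuration $N$ belongs to $V$. A configuration $v$ has cost $c_v$, the sum of the costs of its options, and demand $n_v>0$. Whenever $v\supsetneq u$ there is an arc $(v,u)$ of weight $n_u(c_v-c_u)$. A spanning star forest selects a set of centers, necessarily including $N$, and attaches every other configuration to a center containing it.

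Put $P=V\setminus\{N\}$, and call $r_v=c_N-c_v$ the *rebate* of $v$. The *saving* of $S\subseteq P$ is
$$F(S)=\sum_{u\in P}n_u\max\{r_v: v\in S,\ v\supseteq u\},$$
where $\max\emptyset=0$. The lightest forest with centers $S\cup\{N\}$ has weight $F(P)-F(S)$. The function $F$ is submodular. It is strictly increasing, since a new center gains on its own demand. Define
$$f_k=\max_{|S|\le k}F(S),\qquad w_k=F(P)-f_k .$$
Thus $w_k$ is the minimum weight with at most $k+1$ stars, and $(w_0,\dots,w_m)$ is the *column* of the component.

For any set function $F$ we call $(f_0,\dots,f_m)$ its *profile*. All tables below contain optimal weights. Columns produced by the greedy algorithm are always convex, by submodularity.

## 3. Mathematical model and feasible columns

For $0\le j<x<k\le m$, let $I(j,x,k)$ denote the inequality
$$f_x\ \ge\ f_j+\frac{x-j}{k}\,(f_k-f_j). \tag{3.1}$$
Concavity of $f$, that is, convexity of $w$, is the same statement with denominator $k-j$.

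**Proposition 3.1.** *The profile of a nondecreasing submodular function with $F(\emptyset)=0$ satisfies (3.1). If $F$ is strictly increasing, the ground set has at least $k$ elements and $j\ge1$, then the inequality is strict.*

*Proof.* Let $S$ and $T$ attain $f_j$ and $f_k$. Add the elements of $T\setminus S$ to $S$ in greedy order, and pad the list of gains with zeros to length $k$. The gains are nonincreasing, and their sum is $F(S\cup T)-f_j\ge f_k-f_j$. The first $x-j$ gains make up at least the fraction $(x-j)/k$ of this sum, which proves (3.1).

Under the additional hypotheses, $|S|=j$ and $|T|=k$. If $S\not\subseteq T$, the sum exceeds $f_k-f_j$. If $S\subseteq T$, only $k-j$ gains are positive, so the fraction is at least $(x-j)/(k-j)>(x-j)/k$. □

The converse rests on one set system, in which mixing solutions of different sizes gains no more than (3.1) predicts.

**Lemma 3.2.** *Let $0=y_0\le y_1\le\dots\le y_m$. There are a finite set of points with nonnegative masses and subsets $A_{k,a}$, $1\le a\le k\le m$, such that each point lies in at most $m$ subsets and, for $x\le m$, the largest mass covered by at most $x$ subsets is*
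$$\hat y_x=\max\Big\{y_x,\ \max_{0\le j<x<k\le m}\Big[y_j+\frac{x-j}{k}(y_k-y_j)\Big]\Big\}.$$

*Proof.* The points are the tuples $(l;a_l,\dots,a_m)$ with $1\le l\le m$ and $1\le a_k\le k$. The points with first entry $l$ share the mass $y_l-y_{l-1}$ equally. Let $A_{k,a}$ consist of the points with $l\le k$ and $a_k=a$. Call $A_{k,1},\dots,A_{k,k}$ *group* $k$.

If $i_k$ subsets are taken from group $k$ for each $k$, the covered mass is
$$\Phi(i)=\sum_{l=1}^m (y_l-y_{l-1})\Big(1-\prod_{k=l}^m\big(1-\tfrac{i_k}{k}\big)\Big).$$
Suppose two groups $k\ne h$ are both partly used, and replace $(i_k,i_h)$ by $(i_k+s,i_h-s)$. Each product is a polynomial in $s$ of degree at most two, with nonpositive coefficient of $s^2$. Hence $\Phi$ is convex in $s$. Without decreasing $\Phi$, we can move $s$ in one of the two directions until one of the two groups is empty or full. So some optimal choice has at most one partly used group.

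In that choice let $j$ be the largest full group, with $j=0$ if there is none. If no group above $j$ is used, the mass is $y_j\le y_x$. Otherwise some group $k>j$ contributes $i$ subsets, with $1\le i\le x-j$, and the mass is $y_j+\frac ik(y_k-y_j)$. This is at most $y_x$ if $k\le x$, and at most the bracket for $(j,k)$ if $k>x$.

Conversely, group $x$ covers $y_x$. Group $j$ together with $x-j$ subsets of group $k$ covers the bracket. □

**Theorem 3.3.** *Let $m\ge1$.*

(a) *A sequence $(f_0,\dots,f_m)$ is the profile of a nondecreasing submodular function with $F(\emptyset)=0$ if and only if $0=f_0\le\dots\le f_m$ and (3.1) holds. The function can be taken to be a weighted coverage function.*

(b) *A sequence $(w_0,\dots,w_m)$ is the column of a component with more than $m+1$ configurations if and only if $w_0>\dots>w_m>0$ and*
$$k\,(w_j-w_x)\ \ge\ (x-j)(w_j-w_k)\qquad(0\le j<x<k\le m),$$
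*with strict inequality whenever $j\ge1$. If such a sequence is rational, a positive multiple of it is the column of a component with unit option costs and unit demands.*

*Proof.* Necessity follows from Proposition 3.1 and, in (b), from the strict monotonicity of $F$. If $f$ satisfies the conditions of (a), then $\hat f=f$ and Lemma 3.2 applies.

For sufficiency in (b), put $f_k=w_0-w_k$ and $y_k=f_k-\varepsilon k$. Subtracting a linear function does not affect $I(0,x,k)$, and all the other conditions are strict. So for small $\varepsilon>0$ the sequence $y$ is nondecreasing and $\hat y=y$.

Take the system of Lemma 3.2 for $y$, and add to each subset a private point of mass $\varepsilon$. Now any $x\le m$ subsets cover at most $f_x$, and group $x$ covers exactly $f_x$. Discard points of mass zero and cut the others into *parts* of mass at most $\varepsilon/2$.

Each part becomes a configuration whose demand is its mass. Fix $0<\delta<1/m$. Introduce an option $o$ of cost $1-\delta$ and, for each subset $A$, an option $o_A$ of cost $\delta$. We specify configurations by the options they omit.

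- For each $A$, one part of its private point becomes a configuration $v_A$, which omits $o$ and $o_A$.
- Every other part $q$ omits $o$, all $o_A$ with $q\in A$, and an option of cost $\delta$ that no other configuration omits.

The configuration $v_A$ has rebate $1$ and contains exactly the parts of $A$. So a set of such configurations saves the mass it covers. A configuration of the second kind contains no other configuration and has rebate at most $1+\delta m\le2$, so it saves at most $\varepsilon$. If $|S|=x\le m$ and $x'$ members of $S$ are of the first kind, then
$$F(S)\le f_{x'}+(x-x')\varepsilon=y_{x'}+\varepsilon x\le f_x .$$
Group $x$ attains this bound, so the profile is $f$.

It remains to adjust the last weight. The total mass is at most $f_m+\varepsilon m^2$, so
$$F(P)-f_m\le(1+\delta m)(f_m+\varepsilon m^2)-f_m .$$
This is less than $w_m$ when $\varepsilon$ and $\delta$ are small. Make up the difference with further configurations of demand at most $\varepsilon/2$, each omitting only one new option of cost at most $1$. They are incomparable with all other members of $P$ and save at most $\varepsilon$ each, so the profile is unchanged. The column is now $w$, and $w_m>0$ forces $|P|>m$.

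If $w$ is rational, all costs can be taken rational, and all demands can be taken equal to one rational number. Scale the demands to $1$ and the costs to integers, and split each option into options of unit cost. □

Table 1 applies the theorem to the illustrative table of [3].

| | $G_1$ | $G_2$ | $G_3$ | $G_4$ |
|---|---|---|---|---|
| $w_0,\dots,w_4$ | 12, 9, 7, 6, 4 | 12, 11, 8, 7, 5 | 13, 10, 9, 6, 3 | 12, 8, 6, 4, 2 |
| convex | no | no | no | yes |
| occurs | yes | no, by $I(0,1,2)$ | no, by $I(0,2,3)$ | yes |

Table 1. The four columns of [3, Table 1].

We shall need one family of profiles. Let $1\le j<k\le m$ and $j/k\le\beta\le1$. Put $y_i=0$ for $i<j$, $y_i=\beta$ for $j\le i<k$, and $y_i=1$ for $i\ge k$. Lemma 3.2 gives the profile
$$\hat y_i=\begin{cases} i\beta/j, & i\le j,\\ \max\{\,i/k,\ \beta+(i-j)(1-\beta)/k\,\}, & j\le i<k,\\ 1,& i\ge k.\end{cases}\tag{3.2}$$

**Proposition 3.4.** *The cone of vectors $(f_1,\dots,f_m)$ in Theorem 3.3(a) has exactly $m+\binom m3$ facets. They are given by $f_m\ge f_{m-1}$, by $I(0,x,x+1)$ for $1\le x<m$, and by all $I(j,x,k)$ with $j\ge1$.*

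*Proof.* Strictly concave increasing sequences are interior points, so the cone is full-dimensional. The inequalities $I(0,x,x+1)$ say that $f_x/x$ is nonincreasing, so they imply every $I(0,x,k)$. The inequality $I(x-1,x,x+1)$ reads $x(f_x-f_{x-1})\ge f_{x+1}-f_x$, so monotonicity follows from $f_m\ge f_{m-1}$. Hence the list is sufficient.

A strictly concave sequence that increases up to $m-1$ and then decreases slightly violates only $f_m\ge f_{m-1}$. For each other listed inequality, with middle index $x$, it is enough to find a point of the cone at which it is the only tight listed inequality with that middle index. Lowering $f_x$ slightly then violates this inequality alone.

For $I(0,x,x+1)$, take $f_i=\min\{i,x+1\}$. For $I(j,x,k)$ with $j\ge1$, take (3.2) with $\beta<1$ close to $1$. If $j'<j$, then $I(j',x,k')$ is strict at $\beta=1$, and hence also nearby. If $j'\ge j$, it is tight exactly when
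$$(f_{k'}-f_{j'})/k'=(1-\beta)/k,$$
and this happens only for $j'=j$, $k'=k$. □

## 4. Combining the columns

Consider $t$ components with columns $w^1,\dots,w^t$, and let $m=p-t\ge1$. The selection program of [3] is
$$\min\sum_{h=1}^t\sum_{k=0}^m w^h_kz_{kh}\quad\text{s. t.}\quad \sum_{k=0}^m z_{kh}=1\ \ (h=1,\dots,t),\qquad\sum_{h=1}^t\sum_{k=0}^m kz_{kh}=m,\qquad z_{kh}\in\{0,1\}.$$
Let $Z$ be its value and $Z_{LP}$ the value of its linear relaxation. Let $Z_0=\sum_h w_0^h$ be the weight when only the full configurations are produced.

The relaxation replaces each column by its convex envelope. For arbitrary decreasing columns, $Z/Z_{LP}$ is unbounded already when $m=2$, and the ratio of savings $(Z_0-Z_{LP})/(Z_0-Z)$ can approach $2$. Actual tables behave better.

**Theorem 4.1.** *Every table of optimal weights satisfies*
$$Z\le\frac{\lfloor (m+1)^2/4\rfloor}{m}\,Z_{LP}\qquad\text{and}\qquad Z_0-Z_{LP}\le\frac{5\sqrt5-9}{2}\,(Z_0-Z).$$
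*The first constant is best possible for each $m$. The second is the best constant valid for all $m$. Both remain best possible when $t=2$.*

*Proof.* A basic optimal solution of the relaxation has at most $t+1$ positive variables. If it is not integral, exactly one column $w$ is fractional. That column uses two rows $j<k$, with coefficients $1-\theta$ and $\theta$, and $x=j+\theta(k-j)$ is an integer. Selecting row $x$ instead gives a feasible integer solution.

*Weights.* Put $\alpha=(x-j)/k\le\theta$. By (3.1),
$$w_x\le(1-\alpha)w_j+\alpha w_k\le\frac{1-\alpha}{1-\theta}\big((1-\theta)w_j+\theta w_k\big).$$
Moreover,
$$\frac{1-\alpha}{1-\theta}=\frac{(k-x+j)(k-j)}{k(k-x)}\le\frac{(j+1)(k-j)}{k}\le\frac{\lfloor(k+1)^2/4\rfloor}{k}.$$
The last expression is at least $1$ and nondecreasing in $k$. This proves the first inequality.

*Savings.* If $f_k=0$, the rounding loses nothing. Otherwise scale so that $f_k=1$, and put $\beta=f_j$ and $a=j/k$. The rounding loses $D=\beta+\theta(1-\beta)-f_x$. Since $x/k=a+\theta(1-a)$, the inequalities $I(0,x,k)$ and $I(j,x,k)$ give
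$$D\le(1-\theta)(\beta-a),\qquad D\le\theta a(1-\beta).$$
Multiply the first by $\theta(1-\beta)$ and the second by $1-\theta$, and add. We obtain
$$(1-\theta\beta)D\le\theta\beta(1-\theta)(1-\beta).$$
With $s=\sqrt{\theta\beta}<1$ we have $(1-\theta)(1-\beta)\le(1-s)^2$. Therefore
$$D\le\psi(s):=\frac{s^2(1-s)}{1+s}.$$
On $[0,1]$, the maximum of $\psi$ is attained at $s=(\sqrt5-1)/2$ and equals $(5\sqrt5-11)/2$. Giving all $m$ centers to the fractional component shows that $Z_0-Z\ge f_k=1$. The second inequality follows.

*Sharpness.* Let $f$ be any profile as in Theorem 3.3(a). Adding a small positive, strictly decreasing, convex sequence to $(f_m-f_i)_i$ gives a column, by Theorem 3.3(b). So, by continuity, we may use the sequences $(f_m-f_i)_i$ as columns.

The first constant equals $1$ for $m\le2$. For $m\ge3$, take (3.2) with $k=m$, $j=\lfloor m/2\rfloor$ and $(m-1)/m<\beta<1$ as the first profile. Take $(0,1,\dots,1)$ as the second. Then
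$$Z=1-\hat y_{m-1}=(1-\beta)(j+1)/m .$$
The relaxation can give one center to the second component and mix rows $j$ and $m$ of the first. This has weight $(1-\beta)/(m-j)$. Hence the ratio is at least $(j+1)(m-j)/m=\lfloor(m+1)^2/4\rfloor/m$.

For the second constant, take (3.2) with $k=m$, $2j<m$ and $\beta=j/(m-j)$. The two terms of the maximum agree at $i=2j$, so $\hat y_i=i/m$ for $i\ge2j$. Let the second profile be $\min\{i,m-2j\}/m$. Every integer solution saves at most $1$. The relaxation can give $m-2j$ centers to the second component and mix rows $j$ and $m$ of the first with $\theta=\beta$. This saves
$$\beta+\beta(1-\beta)+1-\frac{2\beta}{1+\beta}=1+\psi(\beta).$$
Now let $\beta$ tend to $(\sqrt5-1)/2$. □

## 5. Convex columns and complexity

We now fix one component, with its option costs, and ask when convexity is guaranteed. We allow a *set-up cost* $\kappa_v$ for making $v$ a center, and put
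$$w^\kappa_k=\min_{|S|=k}\Big(F(P)-F(S)+\sum_{v\in S}\kappa_v\Big),\qquad 0\le k\le|P|.$$
The original problem is the case $\kappa=0$.

Rank $P$ by nondecreasing cost, breaking ties in a fixed way. The *list* of $u\in P$ consists of the members of $P$ that contain $u$, in this order. It begins with $u$. For $U\subseteq P$, let $H(U)$ be the graph on $U$ in which $ab$ is an edge when $a$ and $b$ are the first two members of $U$ in the list of some $u\in P$. We call such a $u$ a *witness* of the edge.

A *claw* is a set $U$ of four configurations such that $H(U)$ has a vertex of degree three. Claws can be detected in polynomial time, and they do not depend on the demands.

An edge of $H(U)$ remains an edge of $H(U')$ for every $U'\subseteq U$ containing its ends. Hence $P$ is claw-free if and only if every $H(U)$ has maximum degree at most two.

Chains are claw-free. So are the components in which each member of $P$ contains at most two others, such as the vertices and edges of a graph. A triple together with its three singletons, the building block of the NP-hardness proof in [3], is a claw.

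**Theorem 5.1.** (a) *If $P$ is claw-free, then $w^\kappa$ is convex for all demands and all real set-up costs.*

(b) *If the members of $P$ have distinct costs and $P$ has a claw, then $w^\kappa$ is not convex for some positive demands and positive set-up costs.*

For (a) we need an exchange lemma. Suppose $U\subseteq P$ is colored red and blue. If both colors occur in the list of $u$, the *segment* of $u$ is the shortest initial sequence of members of $U$ in that list which contains both colors.

**Lemma 5.2.** *Let $P$ be claw-free and let $U\subseteq P$ be colored red and blue. There is a new coloring of $U$, with color classes differing in size by at most one, in which every segment of the old coloring contains both colors.*

*Proof.* The components of $H(U)$ are paths, possibly single vertices, and cycles. In each odd cycle $C$ choose an edge $a_Cb_C$ whose ends have the same old color. If a witness of this edge has a segment, the segment has a third member. Call every such member a *third* of $C$.

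Fix $C$ and a third $d$, and write $a=a_C$, $b=b_C$. Then $bd$ is an edge of $H(U\setminus\{a\})$. The degree bound in this graph has two consequences.

- If $d$ lies on a cycle of $H(U)$, then it is a neighbor of $a$ or $b$ on $C$. Otherwise $d$ would keep its two neighbors and gain $b$.
- At most one third lies outside $C$. Otherwise $b$ would be adjacent to two such thirds and to its remaining neighbor on $C$.

Let $\mathcal C$ be the set of odd cycles that have an outside third $d_C$. Each $d_C$ lies on a path component. For every $C\in\mathcal C$, attach to $d_C$ a new leaf representing $C$. The graph $H(U\setminus\{a_C:C\in\mathcal C\})$ contains all the path components and all the edges $b_Cd_C$. Its degrees are at most two, so each path component, with its new leaves, is still a path.

Color these extended paths and the even cycles alternately. Color each odd cycle $C$ so that $a_Cb_C$ is its only monochromatic edge. If $C\in\mathcal C$, give $a_C$ and $b_C$ the color of the leaf representing $C$. Then $C$ has one extra vertex of that color, so it contributes to the balance exactly as its leaf does.

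Thus $U$ splits into blocks: path components with their attached cycles, and the remaining cycles. In each block the two colors differ in number by at most one. Exchanging the colors in suitable blocks makes the same true of $U$.

The first two members of any segment form an edge of $H(U)$. They receive different colors unless this edge is some $a_Cb_C$. In that case the third member is either a neighbor of $a_C$ or $b_C$ on $C$, or it is $d_C$. Either way it receives the color opposite to that of $a_C$ and $b_C$. □

*Proof of Theorem 5.1.* (a) Let $S$ and $T$ be optimal sets of sizes $k-1$ and $k+1$. Color $S\setminus T$ red and $T\setminus S$ blue, and apply Lemma 5.2 to their union $U$. Since $|U|$ is even, the new color classes have equal size. Adding $S\cap T$ to each gives sets $S'$ and $T'$ of size $k$, with the same total set-up cost as $S$ and $T$.

Fix $u\in P$. In each of the two sets, $u$ receives the larger of two rebates: the one offered by $S\cap T$, and the one offered by the first member of the corresponding color in its list. Under either coloring, one color supplies the first member of $U$ in the list, if there is one. Under the old coloring, the other color supplies the last member of the segment, or nothing if there is no segment. Under the new coloring it supplies a member that is no later. Summing over $u$ gives
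$$F(S')+F(T')\ge F(S)+F(T),$$
and so $2w^\kappa_k\le w^\kappa_{k-1}+w^\kappa_{k+1}$.

(b) Let $U=\{v,u_1,u_2,u_3\}$ be a claw with edges $vu_i$. Give demand $1$ to one witness of each edge and, for the moment, demand $0$ to all other configurations. Then, for $i=1,2,3$,
$$F(\{v\})+F(\{u_1,u_2,u_3\})>F(\{v,u_i\})+F(U\setminus\{v,u_i\}).\tag{5.1}$$
Indeed, on the left each witness collects its two largest rebates from $U$, which is the most that a bipartition can give. On the right the witness of $vu_i$ collects strictly less, because the rebates are positive and distinct.

Subtracting set-up costs from savings preserves (5.1). Choose $\kappa$ on $U$ so that, for each $i$, the two pairs on the right have equal net saving. With $\kappa_v=0$, this is a linear system whose matrix has $1$ on the diagonal and $-1$ elsewhere, and this $3\times3$ matrix is nonsingular. Add a constant to make the four set-up costs positive, and give all other configurations very large set-up costs.

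The best pair now lies in $U$, and its net saving is less than half the net value of the left side of (5.1). Hence $2w_2^\kappa>w_1^\kappa+w_3^\kappa$. This strict inequality persists when the zero demands are made small and positive. □

We turn to the algorithm. Say that $v$ *covers* $u$ if $v\supsetneq u$ and no configuration lies between them. Call the minimal members of $P$ *roots*. Maximality also refers to $P$.

**Lemma 5.3.** *If $P$ is claw-free, one can construct in polynomial time a graph $\Gamma$ on $P$ that contains every covering pair as an edge and has the following property. Each component of $\Gamma$ minus the roots, called a* piece, *is adjacent to at most two roots, and together with them it induces a graph of treewidth at most two.*

*Proof.* No member of $P$ contains three pairwise incomparable members, since the four would form a claw. If $v\subsetneq u$ in $P$ and $v$ contains two incomparable members $a,a'$, then $\{v,u,a,a'\}$ is a claw, with witnesses $v,a,a'$. So the members contained in a non-maximal configuration form a chain, and a maximal configuration covers at most two members.

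Suppose a maximal $v$ covers two members $a$ and $a'$. Let $X$ be the chain of members contained in $a$ but not in $a'$, and define $X'$ symmetrically. Let $b$ and $b'$ be the least members of $X$ and $X'$. Either $b$ and $b'$ are both roots, or both cover the same member $z$. We need two facts.

(1) *No $e\in X\setminus\{b\}$ is contained in a maximal $u$ ranked after $v$, and likewise for $X'$.* Otherwise $\{v,u,b,a'\}$ is a claw, the edges $vu,vb,va'$ having witnesses $e,b,a'$.

(2) *If $z$ exists, and each of $b,b'$ is contained in a maximal member ranked after $v$, then one such member contains both.* Otherwise choose such members $u\supset b$ and $u'\supset b'$. Then $\{v,u,u',z\}$ is a claw, with witnesses $b,b',z$.

In (2), the maximal member containing both $b$ and $b'$ covers two members, and its own two chains again start at $b$ and $b'$.

Start from the complete graph on the roots. Process the maximal members $v$ from last to first in the ranking, each time adding the missing members contained in $v$. Every new vertex will be joined to one old vertex or to two adjacent old vertices. If $v$ covers two members, we shall also ensure that $bb'$ is an edge.

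If $v$ covers at most one member, add the missing part of its chain from the bottom up, joining each vertex to the one it covers.

Now let $v$ cover two members. If $b,b'$ are roots, they are already adjacent. Otherwise first add the missing part of the chain ending at $z$, as above, and distinguish three cases.

- If both $b$ and $b'$ are present, they are adjacent by (2) and the observation after it.
- If only one is present, add the other and join it to the first and to $z$.
- If neither is present, add $b$, join it to $z$, and apply the previous case.

By (1), the remaining members of $X\cup\{v\}\cup X'$ are all missing. They form the interior of a path of covering pairs from $b$ to $b'$. Add them in order along this path, joining each to its predecessor and to $b'$.

All covering pairs are now edges. A new vertex joined only to roots starts a piece with at most two adjacent roots. Any other new vertex joins one existing piece and brings it no new root, because its old neighbors are adjacent. Finally, adding a vertex on a clique of size at most two preserves treewidth at most two. □

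**Theorem 5.4.** *If $P$ is claw-free and the data are rational, then every $w^\kappa_k$, and a forest attaining it, can be computed in polynomial time.*

*Proof.* We first maximize $F(S)-\sum_{v\in S}\kappa_v$ with no restriction on $|S|$.

A member of a piece can be served only from that piece or by $N$. A root serves no configuration but itself. For a piece $\pi$ and a set $R$ of adjacent roots, let $h(\pi,R)$ be the largest net saving on the demands of $\pi\cup R$, using centers in $\pi$.

To compute $h(\pi,R)$, label each vertex of $\pi\cup R$ by its server in $\pi\cup\{N\}$. Call the label of $u$ *justified* if it is $N$, or $u$ itself, or the label of a vertex of $\pi$ covering $u$. When all labels are justified, following covers upwards shows that each label is $N$ or a center containing the vertex. Conversely, labeling each vertex by the first center in its list, or by $N$ if there is none, justifies all labels. The objective is a sum of vertex terms. So dynamic programming on a tree decomposition of width two computes $h(\pi,R)$. A state records, for at most three vertices, the label and whether it has been justified so far.

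It remains to decide, for each root, whether it is a center, is served by $N$, or is assigned to one adjacent piece. This is a maximum weight matching problem [11] on the roots and some auxiliary vertices, with the constant $\sum_\pi h(\pi,\emptyset)$ added to the objective.

Give each root $u$ a pendant edge of weight $n_ur_u-\kappa_u$. For a piece with one adjacent root $u$, add a pendant edge at $u$ of weight $h(\pi,\{u\})-h(\pi,\emptyset)$. For a piece with two adjacent roots $u,u'$, let $\alpha,\alpha',\gamma$ be the values of $h(\pi,R)-h(\pi,\emptyset)$ for $R=\{u\},\{u'\},\{u,u'\}$.

- If $\gamma\ge\alpha+\alpha'$, add pendant edges of weights $\alpha$ at $u$ and $\alpha'$ at $u'$, and an edge $uu'$ of weight $\gamma$.
- If $\gamma<\alpha+\alpha'$, add pendant edges of weights $\gamma-\alpha'$ at $u$ and $\gamma-\alpha$ at $u'$. Add also a new vertex joined to $u$ and $u'$ with weights $\alpha$ and $\alpha'$.

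In both cases, the heaviest matching within these edges that meets exactly the roots of $R$ has weight $h(\pi,R)-h(\pi,\emptyset)$. This solves the unrestricted problem.

Adding $\lambda$ to all set-up costs, we can therefore evaluate $g(\lambda)=\min_k(w_k^\kappa+\lambda k)$ together with a minimizing $k$. The function $g$ is the minimum of $|P|+1$ linear functions. Intersecting supporting lines determines it with $O(|P|)$ evaluations [12]. By Theorem 5.1(a),
$$w^\kappa_k=\max_\lambda\big(g(\lambda)-\lambda k\big).$$
To obtain the centers, go through $P$ and give each configuration a prohibitive set-up cost whenever this leaves $w_k^\kappa$ unchanged. The configurations that remain form an optimal set. □

If all components are claw-free, their columns are convex. The selection program is then solved exactly by taking the $m$ largest decrements in the table.

## 6. Conclusions

The columns of the ODMP table obey the inequalities of the greedy analysis and, as long as they stay positive, essentially nothing else. These inequalities determine the exact cost of treating a table as convex, and claw-free components incur no such cost.

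Our results leave several cases open.

- Theorem 3.3(b) describes initial segments of columns. Which sequences occur as complete columns, running down to $w_{|P|}=0$?
- In the forecasted instances of [3], every feasible configuration has positive demand and may be produced. Our construction uses only selected configurations. Which columns occur when $V=2^N$?
- The necessity in Theorem 5.1 uses set-up costs and distinct configuration costs. Without either assumption we have proved only sufficiency. What is the exact condition in those cases?
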